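# Inducing Expansion in an MDP with Black-Box Access Can Require Exponentially Many Actions

Claude

*Autonomous unpublished manuscript*

## Abstract

Error bounds in model-based reinforcement learning improve when the MDP is an expander. Wang proposed obtaining this benefit for other MDPs by building an auxiliary MDP with more expansion and solving it instead. We show that, in the worst case, no efficient black-box construction can do this. We allow the auxiliary MDP any number of states and $2^H$ actions per state, where $H$ is the original horizon. Each of its steps may depend arbitrarily on $B\ge H$ queries to the original model, and its rewards and effective horizon are bounded by $B$. We construct MDPs of size $B^{O(1)}$ on which any such construction that preserves the optimal value within $1/3$ needs $\Omega(H/(\log H\log B))$ steps to forget its initial state. This holds for goal-reaching tasks, and also for known dynamics with sparse 0/1 rewards. For deterministic dynamics, a constant number of steps suffices. For constructions that are linear in the reward, we obtain tight bounds. In particular, at accuracy $1/H$, removing a single step from the horizon can require exponentially many actions.

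## 1 Introduction

**Expansion in Model-Based Offline RL** A model-based offline method plans in a learned MDP, so its guarantees depend on how model errors accumulate. Wang [Wan20] showed that they accumulate less under a spectral expansion assumption: a factor $1/(1-\gamma\omega)$, where $1-\omega$ is the spectral gap, takes the place of the effective horizon $1/(1-\gamma)$. Many MDPs are not expanders. The most ambitious direction listed in that paper is to *induce* expansion, by constructing an auxiliary MDP that has it.

**Auxiliary MDPs** Many familiar devices fit this description, including smaller discounts, restarts, macro-actions and subgoals. Horizon reduction of this kind is central to current work on scaling offline RL [PFM+25]. For deterministic dynamics, recursive subgoals reduce the horizon $H$ to $O(\log H)$ [JAGT20, POAL25]. The usual subgoal rule is biased under stochastic dynamics [CCAH26], which leaves the possibility that a better construction exists.

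The question needs some restriction, since one could otherwise solve the MDP and output a one-state MDP with the same value. We study black-box constructions, in which each step of the auxiliary MDP is simulated using a bounded number of queries to the original model. The computation performed on the answers is unrestricted. We call a common bound on the queries per step, the rewards and the effective horizon the *scale* $B$.

We prove the following.

- **Expansion cannot be induced cheaply.** For every $B\ge H$ there are $H$-step MDPs of size $B^{O(1)}$ on which every construction of scale $B$, with at most $2^H$ actions per state and error at most $1/3$, has forgetting time $\Omega(H/(\log H\log B))$ (Corollary 5.1.1). The hard MDPs thus have polynomial size when $B$ is polynomial in $H$. For deterministic MDPs, forgetting time $2$ is attainable at scale $4H^3$ (Proposition 6.1).
- **For linear constructions, every step is needed.** If the dynamics are known, the construction is linear in the reward, and the error is at most $1/H$, the bound improves to the optimal $\Omega(H/\log B)$. Under the same limits on scale and actions, even horizon $H-1$ is impossible (Corollary 5.1.2). At a smaller inverse-polynomial error, the last statement needs no bound on the scale (Corollary 5.1.3).
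- **The exact price of a shorter horizon.** For fixed $H$, dividing the horizon by $k$ with a linear construction of scale $H$ and error $\varepsilon$ takes worst-case size $\exp(\Theta((\log n)^k\varepsilon^{-2(k-1)}))$, once the original size $n$ exceeds a fixed power of $1/\varepsilon$ (Theorem 6.2).

## 2 Preliminaries

All state and action sets are finite. An *$H$-step MDP* $M$ has states in layers $1,\dots,H$, and the agent takes one action in each layer. Rewards lie in $[0,1]$ unless stated otherwise. The *size* of $M$ is its number of state-action pairs, and $V(M)$ is its optimal expected total reward. After rescaling its rewards by at most $e$, such an MDP is also a discounted MDP with effective horizon $H$.

A *query* to $M$ names a state-action pair and returns its reward and its entire next-state distribution. A *family* is a set of MDPs with the same states, actions and initial distribution.

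An *auxiliary MDP of scale $B$* for a family has states, actions and an initial distribution that do not depend on $M$. Each of its state-action pairs carries a randomized procedure, which makes at most $B$ adaptive queries to $M$ and outputs a next state and a reward in $[-B,B]$. The auxiliary MDP is either $h$-step, or discounted with $1/(1-\gamma)\le B$. Its agent knows $M$.

We write $F(M)$ for its optimal value, and also use $F$ as the name of the auxiliary MDP. Its *discrepancy* is
$$\sup_M|F(M)-V(M)|,$$
where $M$ ranges over the family. Only optimal values are compared, so no correspondence between policies is required.

Suppose the members of the family differ only in their reward vector $r$. We call the auxiliary MDP *linear of scale $B$* if its transitions do not depend on $r$ and its expected rewards have the form
$$c(s,a)+\langle L(s,a),r\rangle,\qquad |c(s,a)|+\|L(s,a)\|_1\le B .$$
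This is a special case of the definition above, since it suffices to query one entry $z$ with probability proportional to $|L_z(s,a)|$.

For a deterministic stationary policy $\pi$ with state transition matrix $P_\pi$, put
$$d_\pi(t)=\max_{s,s'}D_{TV}\big(P_\pi^t(s,\cdot),P_\pi^t(s',\cdot)\big).$$
The *forgetting time* of a discounted auxiliary MDP is
$$\tau=\sup_{M}\max_\pi\Big(1+\sum_{t\ge1}\gamma^t d_\pi(t)\Big).$$
It is small if the discount is small or if the chains mix quickly. Write $\mathrm{sp}(f)=\max f-\min f$. Then $\mathrm{sp}(P_\pi^tf)\le d_\pi(t)\,\mathrm{sp}(f)$.

## 3 Prior Work

The simulation lemma [KS02, LP24] bounds the effect of model error with no mixing assumption. The following bound shows what expansion can add.

**Theorem 3.1** ([Wan20], Corollary 5.1.1)**.** *Suppose a policy has symmetric state-action transition matrices under the true and learned dynamics, each of norm at most $\omega$ orthogonally to their common stationary distribution. With reward $r$ and initial distribution $x$, its two values differ by at most $2\gamma\omega\|r^\perp\|_2\|x^\perp\|_2/(1-\gamma\omega)$.*

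Within RL, [NG26] gives counterexamples to learning from truncated trajectories. These do not address general changes to the MDP.

The closest earlier results concern public-coin interactive proofs, which are MDPs whose agent is the prover. Babai and Moran [BM88] reduce the number of rounds by a constant factor at the price of longer messages. Scenario trees and sparse sampling [Sha06, KMN02] use a related idea. Aiello, Goldwasser and Håstad [AGH90] show that, relative to an oracle, a superconstant reduction is impossible for polynomial-time verifiers; see [GR17, Man26] for related hierarchies. Their hard instances are trees, which correspond to MDPs of size exponential in $H$. Our MDPs have size polynomial in $H$, so dynamic programming solves them in polynomial time. We also treat rapid mixing, which does not bound the number of decisions.

Depth lower bounds for polynomial-size instances are known for monotone circuits [RM99, dRNV16]. Our constructions need not be monotone, and Section 4 forces us to allow subtraction. We nevertheless borrow the combination of pebbling and pointers from that work. We also use the density-restoring partition of Göös, Pitassi and Watson [GPW17], and a closure operation on expanders in the style of [AR01]. We prove the versions that we need.

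## 4 A short-horizon formulation of expansion

We first check that a spectral gap bounds the forgetting time. Reversibility and a shared stationary distribution are not needed.

**Lemma 4.1.** *Suppose each $P_\pi$ has a stationary distribution $\nu$ with entries at least $\nu_{\min}>0$, and has norm at most $\omega\le1$ on the mean-zero functions in $L^2(\nu)$. Then*
$$\tau\le\frac{2+\frac12\ln(1/\nu_{\min})}{1-\gamma\omega}.$$

*Proof.* A centered indicator $f$ has norm at most $1/2$, so $|P_\pi^tf(s)|\le\omega^t/(2\sqrt{\nu_{\min}})$. Hence $\gamma^td_\pi(t)\le\min\{1,(\gamma\omega)^t/\sqrt{\nu_{\min}}\}$. Use the first bound for $t<\lceil\ln(1/\nu_{\min})/(2(1-\gamma\omega))\rceil$ and the second afterwards. □

A rapidly mixing MDP can collect reward for a very long time, so we cannot simply truncate it. Its value is, however, close to a *difference* of two short-horizon values.

**Theorem 4.2.** *Let $F$ be a discounted auxiliary MDP of scale $B\ge2$, with forgetting time $\tau$ and at most $A$ actions per state. For $0<\eta<1$, put $j=\lceil\log_2(4B^3/\eta)\rceil$ and $h=\lceil8\tau j\rceil$. There are $h$-step auxiliary MDPs $F_1,F_2$ of scale $B^2$, with at most $A$ actions per state, such that*
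$$|F(M)-F_1(M)+F_2(M)|\le\eta\quad\text{for all }M\text{ in the family}.$$
*If $F$ is linear, so are $F_1$ and $F_2$.*

*Proof.* Fix $M$ and let $V^*$ be the optimal value vector of the auxiliary MDP, so $\|V^*\|_\infty\le B^2$. Put $\alpha=1/(2\tau)$. For a vector $U$, let $\Phi(U)$ be the optimal value vector when, after each transition to a state $s'$, the process stops with probability $\alpha$ and pays $U(s')$. This is the multi-step operator of [EDSM18]. Bellman's equation gives $\Phi(V^*)=V^*$.

In the stopped problem, a deterministic stationary policy has value $b_\pi+G_\pi U$, where
$$G_\pi=\alpha\sum_{t\ge1}\gamma^t(1-\alpha)^{t-1}P_\pi^t .$$
Every row of $G_\pi$ sums to $\theta=\alpha\gamma/(1-\gamma+\alpha\gamma)\le\gamma$. Thus $\Phi$ is nonexpansive in the maximum norm, and $\Phi(U+c\mathbf1)=\Phi(U)+\theta c\mathbf1$.

We also have $\mathrm{sp}(G_\pi f)\le\alpha\tau\,\mathrm{sp}(f)=\mathrm{sp}(f)/2$. For each $U$, some $\pi$ is optimal at every state, and the set of $U$ for which a given $\pi$ is optimal is a polyhedron. Splitting a line segment into finitely many pieces therefore gives
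$$\mathrm{sp}(\Phi(U)-\Phi(U'))\le\tfrac12\mathrm{sp}(U-U').$$

Let $U_i=\Phi^i(0)$. It follows that, for some number $c$,
$$U_j=V^*+c\mathbf1+e,\qquad U_{j+1}=V^*+\theta c\mathbf1+e',$$
with $\|e\|_\infty,\|e'\|_\infty\le2^{-j}B^2$. Since $1-\theta\ge1/B$,
$$\left\|\frac{U_{j+1}-\theta U_j}{1-\theta}-V^*\right\|_\infty\le2\cdot2^{-j}B^3.\tag{1}$$

The vector $U_i$ is the optimal value of an MDP that tosses an $\alpha$-coin after each transition, records the number of heads, and stops at the $i$th head. For $i\le j+1$, the probability that it survives $h$ transitions is at most
$$\Pr[\mathrm{Bin}(h,\alpha)\le j]\le2^j(1-\alpha/2)^h\le2^{-j}.$$
Truncate these MDPs after $h$ steps and absorb the discount into their rewards. Let $F_1$ be the one for $i=j+1$ with rewards multiplied by $1/(1-\theta)$, and $F_2$ the one for $i=j$ with rewards multiplied by $\theta/(1-\theta)$. Both have scale $B^2$. Each truncation costs at most $2^{-j}B^3$, so by (1) the total error is at most $4\cdot2^{-j}B^3\le\eta$. □

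## 5 Analysis with Planted Policies

### 5.1 Motivation

Our MDP walks at random through a layered graph. At each location the agent picks a *card*, and its reward depends on consecutive cards. We compare two kinds of reward table.

In a *planted* table, one hidden choice of cards earns full reward on every edge. In a *decoy* table, every usable card carries a flag, which is $1$ in the first layer and $0$ in the last. Lowering the flag is penalized, but each card can offset the penalty on particular outgoing edges. This is of little use to the agent, who must pick the card before seeing the edge.

An auxiliary MDP with fewer steps has to deal with several layers at once. Its agent then sees some edges before committing to the cards at their tails. We show that this lets the agent make a decoy table look as good as a planted one.

### 5.2 Analysis

**Theorem 5.1.** *There is an absolute constant $C\ge1$ with the following property. Let $B\ge H\ge2$ and $\ell\ge1$ be integers, let $R\ge4$ be even, and let $0<\varepsilon\le1/12$. Put $K=(R/2)^\ell$, and let*
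$$m\ge(BK/\varepsilon)^Ce^{C\varepsilon^2R}$$
*be an integer. Call a pair $F_1,F_2$ of $h$-step auxiliary MDPs of scale $B$ "small" if $h\ell<H$ and both have at most $m^{K/(4h)-1}$ actions per state.*

*(a) If $R=4$ and $\varepsilon=1/12$, there are two families of $H$-step MDPs of size at most $m^3$ on each of which $F_1-F_2$ has discrepancy more than $2/5$ for every small pair. In the sparse family, the dynamics are fixed, the rewards are $0$ or $1$, and at most a $1/B$ fraction of them are nonzero. In the goal family, the only reward is $1$ for reaching a goal at the end of the episode.*

*(b) There is a family of $H$-step MDPs of size at most $m^3$, with fixed dynamics, on which $F_1-F_2$ has discrepancy more than $\varepsilon$ for every small linear pair.*

*Proof.* We prove both parts together. Set
$$\delta=\frac{\varepsilon}{10H^2B^2},\quad J=\lceil1/\delta\rceil,\quad D=\left\lceil\frac{H^2\ln m}{\varepsilon^2}\right\rceil,\quad N=8HD^2K^2,\quad\beta=12\varepsilon .$$
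Put $\kappa=(2/\delta)(D+1)^8$ in case (a), and $\kappa=(2/\delta)e^{2\beta^2R}$ in case (b). For a large enough $C$,
$$\sqrt m\ge2\kappa HN/\delta^2,\tag{2}$$
because the right side is at most $(BK\ln m/\varepsilon)^{O(1)}e^{288\varepsilon^2R}$. In particular, $m^{-1/2}\le\delta$.

**The graph** Let $\mathcal U$ consist of $H$ layers of $N$ *locations*. Each location $u$ outside the last layer has edges $(u,\xi)$, for $\xi\in[D]$, leading to locations $u\xi$ in the next layer. Parallel edges are allowed.

**Lemma 5.2.** *The edges can be chosen so that every set of $s$ locations, with $1\le s\le K$, spans fewer than $2s$ edges.*

*Proof.* Choose the heads independently and uniformly. The probability of failure is at most
$$\sum_{s=1}^K(HN)^s\binom{sD}{2s}\Big(\frac KN\Big)^{2s}\le\sum_{s\ge1}\Big(\frac{e^2HD^2K^2}{4N}\Big)^s=\sum_{s\ge1}\Big(\frac{e^2}{32}\Big)^s<1.\qquad\square$$

Fix such a graph. The next lemma says that when few locations are revealed in few rounds, all flag changes can be placed on edges declared in advance.

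**Lemma 5.3.** *Let $h\ell<H$. Suppose sets $I_1\subseteq\dots\subseteq I_h\subseteq\mathcal U$ of size at most $K/2$ are presented one at a time. There is a rule that irrevocably gives each location $u$, by the round in which it first appears, a flag $f(u)\in\{0,1\}$ and a set $\Xi(u)\subseteq[D]$ of size at most $2R$, such that:*

1. *$f=1$ in layer $1$, and $f=0$ in layer $H$;*
2. *whenever $u$ and $u\xi$ have both appeared, $\xi\in\Xi(u)$ if and only if $f(u)=1$ and $f(u\xi)=0$.*

*Proof.* Form $\mathrm{cl}(I)$ from $I$ by repeatedly adding any location with more than $R$ edges into the current set. This operation is monotone in $I$. If $0<|I|\le K/2$, fewer than $|I|$ locations are added. Otherwise some $2|I|$ locations would span at least $(R+1)|I|$ edges, contrary to Lemma 5.2. Hence $|\mathrm{cl}(I_t)|\le K$.

In round $t$, put $Y_0=\mathrm{cl}(I_t)$, and let $Y_{i+1}$ consist of the locations with more than $R$ edges into $Y_i$. We have $Y_1\subseteq Y_0$, so the sets are nested. Lemma 5.2 gives $(R+1)|Y_{i+1}|\le2|Y_i|$, and therefore
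$$|Y_\ell|\le K\big(2/(R+1)\big)^\ell<1.$$
Define the *rank* of $u\in Y_0$ as the largest $i$ with $u\in Y_i$. It lies between $0$ and $\ell-1$.

Call $u$ *new* if it belongs to $\mathrm{cl}(I_t)\setminus\mathrm{cl}(I_{t-1})$, where $I_0=\emptyset$. For a new $u$ of rank $i$, *protect* its edges into $\mathrm{cl}(I_{t-1})$ and its edges into $Y_i$. There are at most $R$ of each kind.

Process the new locations in order of layer. Give $v$ flag $1$ if it is in layer $1$, or if an unprotected edge enters it from a location, old or new, with flag $1$. Otherwise give it flag $0$. Then, for each new $u$, let $\Xi(u)$ index its protected edges that go from flag $1$ to flag $0$. The heads of protected edges lie in $Y_0$, so their flags are known.

The forward implication in (2) holds by definition. Conversely, if an edge from a location $u$ with flag $1$ is unprotected, its head is labeled no earlier than $u$ and so receives flag $1$.

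For (1), we show inductively that after round $t$ all flags equal to $1$ lie in the first $t\ell$ layers. A new flag $1$ is reached by a path of unprotected edges through new locations. The path starts in layer $1$ or just after an old flag $1$, hence in layer at most $(t-1)\ell+1$. Each of its edges strictly lowers the rank, so it has at most $\ell-1$ edges. This completes the induction, and $h\ell<H$ gives (1). □

**The MDPs** The agent starts at a fixed location in layer $1$. Its action set is always $[J]\times[m]$, and we call the first coordinate the *block*. After action $a$ at location $u$, a uniform $\xi\in[D]$ is drawn. The state becomes $(u,a,\xi)$ and the location becomes $u\xi$.

A *table* $g$ assigns a number in $[0,1]$ to each entry $(u,a,\xi,b)$, that is, to each state $(u,a,\xi)$ and next action $b$. We require $g=0$ when $a$ and $b$ are in different blocks, so at most a $1/J\le1/B$ fraction of the entries are nonzero. In case (a), tables take values in $\{0,1\}$.

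For the sparse family and for part (b), the reward is $g$, and the first action earns nothing. In the goal family, an entry equal to $0$ sends the agent to a rewardless failure state for the rest of the episode. An agent that passes all $H-1$ entries reaches the goal, and its last action pays $1$.

In every case, a query is answered by reading at most one entry of $g$, so we write $V(g)$ and $F(g)$. By (2), $HNJ^2\le\sqrt m$ and $D\le\sqrt m$. The size is therefore at most $HND(Jm)^2\le m^3$.

**Planted and decoy tables** We describe tables supported on one block, whose actions we identify with $[m]$. For $x\in[m]^{\mathcal U}$, the *planted table* $g_x$ is zero except on the entries $(u,x_u,\xi,x_{u\xi})$. There it equals $1$ in case (a) and $2/3$ in case (b).

A *decoy* $y$ places a card $y(u,a)$ at every $(u,a)\in\mathcal U\times[m]$. Under the *null law*, the cards are independent and each is blank with probability $1-\delta$. A nonblank card has a flag, which is $1$ in layer $1$, $0$ in layer $H$, and uniform elsewhere. Independently of the flag, it carries

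- in case (a), a uniformly random subset of $[D]$ of size at most $8$, called its *exemptions*;
- in case (b), a uniformly random vector $\sigma\in\{\pm1\}^D$.

The entry $g_y(u,a,\xi,b)$ is $0$ if its tail card $y(u,a)$ or its head card $y(u\xi,b)$ is blank. Otherwise call the entry a *crossing* if the tail flag is $1$ and the head flag is $0$. Using the data on the tail card, set
$$g_y(u,a,\xi,b)=\begin{cases}1-\mathbf1[\text{crossing, and }\xi\text{ is not exempt}]&\text{in case (a)},\\[2pt] \big(2+\sigma_\xi-\beta\,\mathbf1[\text{crossing}]\big)/3&\text{in case (b)}.\end{cases}$$

The main lemma says that short auxiliary MDPs value decoys almost as highly as planted tables.

**Lemma 5.4.** *Let $F$ belong to a small pair, linear in case (b). Let $\rho$ be any table that vanishes on the block under consideration. For $x$ uniform and $y$ drawn from the null law,*
$$\mathbb E_yF(\rho+g_y)\ge\mathbb E_xF(\rho+g_x)-6\delta h^2B^2 .$$

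*Proof.* Let $A$ be the largest number of actions at a state. Write $W(s;g)$ for the optimal auxiliary value from $s$ on the table $\rho+g$. We have $|W|\le hB$.

*Step 1: configurations.* A *configuration after $t$ steps* consists of sets $I_1\subseteq\dots\subseteq I_t=I$ and a set $X\subseteq[m]^{\mathcal U}$ such that:

- all members of $X$ agree on $I$;
- for each $T\subseteq\mathcal U\setminus I$, every value of $x_T$ has frequency at most $m^{-|T|/2}$ in $X$;
- $|X|\ge(\delta/A)^t\,m^{|\mathcal U|-|I|/2}$.

Initially $I=\emptyset$ and $X=[m]^{\mathcal U}$. Since $|X|\le m^{|\mathcal U|-|I|}$ and $1/\delta\le m$, a configuration with $t\le h$ has
$$|I|\le2h\ln(A/\delta)/\ln m\le K/2 .$$
So Lemma 5.3 supplies labels $f(u),\Xi(u)$ on $I$.

The configuration defines a law $\mu$ on decoys. The cards are independent and null, except for the *committed* cards $y(u,x_u)$ with $u\in I$. A committed card is nonblank and has flag $f(u)$. In case (a), its exemptions are $\Xi(u)$. In case (b), its signs are independent, with mean $\beta$ on $\Xi(u)$ and mean $0$ elsewhere. The likelihood ratio $\lambda$ of a committed card to a null card satisfies
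$$\mathbb E\lambda=1,\qquad\mathbb E\lambda^2\le\kappa\tag{3}$$
under the null law. In case (a) this holds because there are at most $(D+1)^8$ exemption sets. In case (b) each biased sign contributes a factor $1+\beta^2$.

We prove by backward induction that, for every configuration after $t$ steps and every auxiliary state $s$ with $h-t$ steps remaining,
$$\mathbb E_{y\sim\mu}W(s;g_y)\ge\mathbb E_{x\in X}W(s;g_x)-6(h-t)\delta hB^2 .\tag{4}$$
This is trivial for $t=h$, and the case $t=0$ gives the lemma. Fix $t<h$, a configuration and a state $s$.

*Step 2: partitioning by the action.* Split $X$ into at most $A$ classes, according to an optimal action at $s$ for the table $\rho+g_x$. Split each class further, as in [GPW17]. While its remainder $Y$ is nonempty, choose a maximal $T\subseteq\mathcal U\setminus I$, possibly empty, for which some value $w$ of $x_T$ has frequency at least $m^{-|T|/2}$ in $Y$. Remove the piece $X'=\{x\in Y:x_T=w\}$.

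Call the piece *bad* if $|Y|<\delta|X|/A$ when it is removed, and *good* otherwise. The bad pieces cover at most a $\delta$ fraction of $X$. A good piece, together with $I_{t+1}=I\cup T$, is a configuration after $t+1$ steps. Its frequency condition follows from the maximality of $T$, and its size condition from $|X'|\ge m^{-|T|/2}\delta|X|/A$. Let $\mu_{X'}$ be its law. For a bad piece, put $\mu_{X'}=\mu$.

*Step 3: on average, the new commitments are invisible.* Let
$$\bar\mu=\sum_{X'}\frac{|X'|}{|X|}\,\mu_{X'},\qquad\Lambda=\frac{d\bar\mu}{d\mu}.$$
Then $\Lambda$ is the average, over $x\in X$, of a product of likelihood ratios at some of the cards $y(u,x_u)$ with $u\notin I$. Under $\mu$ these cards are independent and null. Take independent uniform $x,\tilde x\in X$. By (3) and Cauchy–Schwarz at each shared card,
$$\begin{aligned}
\mathbb E_\mu\Lambda^2&\le\mathbb E_{x,\tilde x}\,\kappa^{|\{u\notin I\,:\,x_u=\tilde x_u\}|}\\
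&\le\sum_{T\subseteq\mathcal U\setminus I}\kappa^{|T|}\Pr[x_T=\tilde x_T]\\
&\le(1+\kappa/\sqrt m)^{HN}\le1+\delta^2,
\end{aligned}$$
where the last inequality uses (2). Since $\mathbb E_\mu\Lambda=1$, we get $\mathbb E_\mu|\Lambda-1|\le\delta$. Replacing $\mu$ by $\bar\mu$ changes the left side of (4) by at most $\delta hB$.

*Step 4: one step on a good piece.* Fix a good piece $X'$ with action $a$, and draw $x\in X'$ uniformly and $y\sim\mu_{X'}$. At $s$, the action $a$ is optimal for $g_x$, and it gives a lower bound on $W(s;g_y)$.

Consider an entry whose two cards are both committed. By Lemma 5.3(2), it is a crossing exactly when $\xi\in\Xi(u)$. In case (a), this gives $g_y=1=g_x$ there. In case (b), the bias of $\sigma_\xi$ cancels the penalty, so $\mathbb Eg_y=2/3=g_x$. At any other entry, $g_y$ is nonzero with probability at most $\delta$, and $g_x$ is nonzero with probability at most $m^{-1/2}\le\delta$.

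In case (b), it follows that $\|\mathbb Eg_y-\mathbb Eg_x\|_\infty\le\delta$. The expected rewards of $(s,a)$ differ by at most $\delta B$, and the next-state distribution does not depend on the table.

In case (a), let $g^\circ$ be the indicator of the entries with two committed cards. Fix the random seed of the procedure at $(s,a)$, and let $(r^\circ,s^\circ)$ be its output on $\rho+g^\circ$. That run reads at most $B$ entries. The procedure therefore gives the same output on $\rho+g_y$ except with probability $\delta B$, and likewise on $\rho+g_x$. On each side, replacing the true output by $(r^\circ,s^\circ)$ changes the expected return by at most $2\delta hB^2$. The pair $(r^\circ,s^\circ)$ is independent of $x$ and $y$.

In either case, we can now apply the induction hypothesis at the next state, and obtain
$$\mathbb E_{\mu_{X'}}W(s;g_y)\ge\mathbb E_{x\in X'}W(s;g_x)-4\delta hB^2-6(h-t-1)\delta hB^2 .$$
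Average over the pieces. The bad pieces cost at most $2\delta hB$, and Step 3 costs $\delta hB$. Since $4B+3\le6B$, this proves (4). □

**Adding one block at a time** Lemma 5.4 is one-sided, and we need to control a difference of two values. For this we use sprinkling. Draw independent null decoys $y_1,\dots,y_J$ and uniform $x_1,\dots,x_J$, placing the tables with index $i$ in block $i$. Put $\rho_i=g_{y_1}+\dots+g_{y_i}$, with $\rho_0=0$. For any function $F$ of tables, define
$$\Delta(F)=\frac1J\sum_{i=1}^J\mathbb E\big[F(\rho_{i-1}+g_{x_i})-F(\rho_{i-1})\big].$$

**Lemma 5.5.** *Every small pair, linear in case (b), has $\Delta(F_1-F_2)<\varepsilon$.*

*Proof.* Condition on $\rho_{i-1}$ and apply Lemma 5.4. The resulting sum telescopes:
$$\Delta(F_1)\le\frac{\mathbb E[F_1(\rho_J)-F_1(\rho_0)]}J+6\delta h^2B^2\le8\delta h^2B^2 .$$
For $F_2$, use a policy that is optimal for $\rho_{i-1}$. Its run on $\rho_{i-1}$ reads at most $hB$ entries, independently of $x_i$. Adding $g_{x_i}$ changes each of them with probability at most $1/m\le\delta$. So the runs on the two tables can be coupled to agree except with probability $\delta hB$, and $\Delta(F_2)\ge-2\delta h^2B^2$. Finally, $10\delta h^2B^2<\varepsilon$ because $h<H$. □

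**Lemma 5.6.** *We have $\Delta(V)\ge9/10$ for both families in case (a), and $\Delta(V)\ge3\varepsilon$ in case (b).*

*Proof.* Regard the cards of unused blocks as blank. On $\rho_{i-1}$, every trajectory meets a blank card, changes block, or makes a crossing, since the flags begin at $1$ and end at $0$.

In case (a), a trajectory can avoid zero entries only if some $\xi$ is exempt on the card chosen just before it. Under any policy, this has probability at most $8H/D\le1/10$. On $\rho_{i-1}+g_{x_i}$, following $x_i$ avoids all zero entries. The value thus increases by at least $9/10$ in both families.

In case (b), following $x_i$ earns $2(H-1)/3$. Give blank cards $\sigma=0$. Since $(2+\sigma_\xi-\beta)/3\ge0$, the return of any trajectory on $\rho_{i-1}$ is at most
$$\tfrac13\Big(2(H-1)-\beta+\sum\sigma_\xi\Big),$$
where the sum runs over its steps. Each $\xi$ is drawn after its card is chosen, so the conditional mean of each term is the average sign on that card. There are fewer than $m^2$ cards. By the maximal inequality for sub-Gaussian variables, the maximum of $0$ and all these averages has expectation at most $\sqrt{2\ln(m^2)/D}\le2\varepsilon/H$. Hence $\Delta(V)\ge\beta/3-\varepsilon=3\varepsilon$. □

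The discrepancy of $F_1-F_2$ is at least $\frac12(\Delta(V)-\Delta(F_1-F_2))$. In case (a), this exceeds $\frac12(\frac9{10}-\frac1{12})>\frac25$. In case (b), it exceeds $\varepsilon$. This proves Theorem 5.1. □

Our main result follows.

**Corollary 5.1.1.** *For all integers $B\ge H\ge2$, there are a sparse family and a goal family of $H$-step MDPs, of size $B^{O(1)}$, with the following property. On either family, every discounted auxiliary MDP of scale $B$ with at most $2^H$ actions per state and discrepancy at most $1/3$ has*
$$\tau=\Omega\Big(\frac{H}{\log H\,\log B}\Big).$$
*If it satisfies the spectral assumption of Lemma 4.1 throughout the family, then*
$$1-\gamma\omega=O\Big(\frac{\log H\,\log B\,\log(e/\nu_{\min})}{H}\Big).$$
*The implied constants are absolute.*

*Proof.* Use Theorem 5.1(a) with scale $B^2$, with $\ell=\lceil\log_2(8H^2)\rceil$, and with the least permitted $m$. Then $8H^2\le K<16H^2$. So $m=B^{O(1)}$, and $m^{K/(4h)-1}\ge2^H$ for all $h<H$.

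Theorem 4.2 with $\eta=1/15$ gives a pair with $h=O(\tau\log B)$ whose difference has discrepancy at most $2/5$. This pair cannot be small, so $h\ell\ge H$. The second claim follows from Lemma 4.1. □

For linear constructions we can remove the factor $\log H$.

**Corollary 5.1.2.** *For all integers $B\ge H\ge24$, there is a family of $H$-step MDPs with fixed dynamics and size $B^{O(1)}$ with the following property. Consider a linear auxiliary MDP of scale $B$ with at most $2^H$ actions per state and discrepancy at most $1/H$. If it is $h$-step, then $h\ge H$. If it is discounted, then $\tau=\Omega(H/\log B)$.*

*Proof.* Use Theorem 5.1(b) with scale $B^2$, $\varepsilon=2/H$, $\ell=1$ and $R=16H^2$. Then $K=8H^2$ and $\varepsilon^2R=64$, so we may take $m=B^{O(1)}$. The first claim is the case $F_2=0$. The second follows from Theorem 4.2 with $\eta=1/H$. □

At higher accuracy, the first claim holds for linear maps of any norm.

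**Corollary 5.1.3.** *For every $H\ge24$ there are $H$-step dynamics of size $n=H^{O(1)}$ with the following property. Suppose an $(H-1)$-step MDP has fixed transitions and rewards $\langle L(s,a),r\rangle$, for arbitrary vectors $L(s,a)$. If its optimal value satisfies $|F(r)-V(r)|\le1/n$ for all $r\in[-1,1]^n$, then some state has more than $2^H$ actions.*

*Proof.* Take the dynamics of Corollary 5.1.2 with $B=H+3$. Since $1/n\le1/H$, it suffices to reduce the scale to $H+3$ without changing $F$ or adding actions at any state.

We first apply potential-based shaping [NHR99]. For each coordinate $z$, let $\phi_z(s)$ be the least expected total of $L_z$ from $s$. Then
$$\tilde L(s,a)=L(s,a)+\mathbb E[\phi(s')\mid s,a]-\phi(s)$$
is nonnegative. Its optimal value $\tilde F$ satisfies $F(r)=\tilde F(r)+\langle\bar\phi,r\rangle$, where $\bar\phi$ is the mean of $\phi$ at the initial state. Every original state has at least two actions, so $V(-e_z)=0$. Hence $|\bar\phi_z|=|F(-e_z)|\le1/n$, and $\|\bar\phi\|_1\le1$.

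Let $w(s)$ be the optimal value from $s$ under $\tilde L$ at $r=\mathbf1$. Its initial mean $\bar w$ lies in $[H-2,H+2]$. States with $w(s)=0$ have value zero for every $r$, and we delete them. Now rescale as follows:

- multiply each initial probability by $w(s)/\bar w$;
- multiply each transition probability by $w(s')/w(s)$, sending any missing mass to a rewardless sink;
- multiply each $\tilde L(s,a)$ by $\bar w/w(s)$.

Bellman's inequality for $w$ shows that the transition probabilities sum to at most $1$ and that the new reward vectors have $1$-norm at most $\bar w$. By backward induction the value at $s$ is multiplied by $\bar w/w(s)$, so $\tilde F$ is unchanged. Adding $\bar\phi$ to the first-step reward vectors restores $F$, at scale $H+3$. □

## 6 Horizon Reduction: What Is Possible

### 6.1 Taking stock

Every $H$-step MDP admits one trivial improvement. Choose $\gamma=B^{-1/H}$, multiply the reward at step $t$ by $\gamma^{1-t}\le B$, and end in a rewardless absorbing state. The value is unchanged, and
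$$\tau\le\frac1{1-\gamma}\le1+\frac H{\ln B}.$$
For $B\ge H\ge24$ this construction has scale $B$. So Corollary 5.1.2 is optimal up to a constant, and Corollary 5.1.1 up to a factor $O(\log H)$.

### 6.2 Deterministic tasks

Random transitions are essential to the lower bound. The following is the midpoint recursion of [Sav70, JAGT20], written in our terms.

**Proposition 6.1.** *Every family of deterministic $H$-step MDPs of size $n$ has a discounted auxiliary MDP of scale $4H^3$, with $O(n^2)$ states, at most $n$ actions per state, discrepancy $0$ and $\tau\le2$. Any discount $\gamma\in[\frac12,1-\frac1{4H^3}]$ can be used.*

*Proof.* Add a terminal state $\bot$ in layer $H+1$. An auxiliary state is a pair $(s,s')$ from layers $i<j$, and we start from the initial state paired with $\bot$.

If $j>i+1$, the agent names a state $s''$ in layer $\lfloor(i+j)/2\rfloor$, and a fair coin selects $(s,s'')$ or $(s'',s')$. If $j=i+1$, the agent names an action $a$ at $s$. It receives $4^dr(s,a)$ if $a$ leads to $s'$, and $-4^dH$ otherwise. Here $d\le\lceil\log_2H\rceil$ is the number of halvings made, which is determined by $i$. The process then enters a rewardless absorbing state. In addition, every step is diverted to that state with probability $1-1/(2\gamma)$.

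A unit interval at depth $d$ has discounted probability $4^{-d}$. The optimal value is therefore the maximum, over sequences of states and actions, of the total reward with each illegal step scored as $-H$. Any illegal step makes the total negative, so the optimal value is $V(M)$. The diversion gives $\gamma^td_\pi(t)\le2^{-t}$, so $\tau\le2$. □

### 6.3 The price of fewer steps

For a fixed horizon, our lower bound matches the scenario-tree construction [BM88, KMN02, Sha06].

**Theorem 6.2.** *Fix $H>h\ge1$ and put $k=\lceil H/h\rceil$. Let $0<\varepsilon\le1/12$ and $n\ge\varepsilon^{-C_H}$, where $C_H$ is a large enough constant. Put*
$$S=(\ln n)^k\,\varepsilon^{-2(k-1)}.$$
*Consider $h$-step linear auxiliary MDPs of scale $H$ with discrepancy at most $\varepsilon$ over all rewards in $[0,1]$. All $H$-step dynamics of size at most $n$ have one of size $e^{O(S)}$. For some such dynamics, every one has $e^{\Omega(S)}$ actions at some state. All constants depend only on $H$.*

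*Proof.* For the lower bound, use Theorem 5.1(b) with $B=H$, $F_2=0$, and
$$\ell=k-1,\qquad m=\lfloor n^{1/3}\rfloor,\qquad R=2\left\lfloor\frac{\ln m}{4C\varepsilon^2}\right\rfloor .$$
Then $h\ell<H$ and $e^{C\varepsilon^2R}\le\sqrt m$. For large $C_H$ we also have $R\ge4$, $K\ge8h$ and $(HK/\varepsilon)^C\le\sqrt m$. Some state therefore has more than $m^{K/(8h)}=e^{\Omega(S)}$ actions.

For the upper bound, round the transition probabilities to multiples of $1/Q$, where $Q=\lceil2nH^2/\varepsilon\rceil$. This changes the value by at most $H^2n/Q\le\varepsilon/2$. Each transition is now a function of the state, the action and a uniform seed in $[Q]$.

Divide time into at most $h$ segments of at most $k$ steps, and put $q=\lceil2H^4\ln(2n)/\varepsilon^2\rceil$. An auxiliary state consists of an original state at the start of a segment, together with $q$ independent seeds for each transition inside the segment. These define a $q$-ary tree. An auxiliary action chooses an original action at every node of the tree, and earns the average total reward of the branches. The next auxiliary state is obtained by choosing a uniform branch, making its last transition with a fresh seed, and drawing the seeds of the next segment. We pad with idle steps if necessary.

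This construction is linear of scale $H$. It has $O(nQ^{kq})$ states and at most $n^{kq^{k-1}}$ actions per state, so its size is $e^{O(S)}$.

Its value is computed by backward induction, using empirical transitions inside each segment. Let $e_t$ be the expected maximum error of the step-$t$ value vector, relative to the rounded MDP. At the end of a segment, $e_t\le e_{t+1}$. Inside a segment, apply the sub-Gaussian maximal inequality to the at most $n$ empirical means of the rounded MDP's value vector. This gives
$$e_t\le e_{t+1}+H\sqrt{\ln(2n)/(2q)}.$$
Thus $e_1\le\varepsilon/2$ for every reward vector. □

## 7 Conclusion

There are stochastic MDPs of polynomial size for which black-box constructions of polynomial scale can improve the forgetting time by at most logarithmic factors, unless they use exponentially many actions or lose the optimal value. Sparse rewards do not remove this obstruction, while deterministic dynamics do. For linear constructions we determined the optimal forgetting time at accuracy $1/H$, and the size needed to shorten a fixed horizon.

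## 8 Outlook

These are worst-case results about preserving the optimal value. They leave room for methods that inspect the whole model, and for methods that exploit the structure of a task. The hard instances suggest which structure to look for. They rely on noise that keeps branching through an expanding graph, so that no small set of locations summarizes the middle of a trajectory. Tasks with bottlenecks or few random events may behave much more like Proposition 6.1.

## 9 Future Work and Questions

1. Can the factor $\log H$ in Corollary 5.1.1 be removed for general black-box constructions?
2. The goal family gives constant relative error, but the sparse family gives constant additive error in a return of order $H$. Does a comparable bound hold at constant relative error when the dynamics are known?
3. Is there a parameter of an individual MDP that determines how much expansion can be induced in it?
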